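# A Short Proof of the Benefit of Public Data in Mixed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Golatkar et al. showed that $N_{\rm pub}$ public samples shrink the privacy term in the excess risk of noisy gradient descent by a factor of order $\sqrt{N_{\rm pub}}$, provided the population risk is strongly convex. We give a short, self-contained proof for the same algorithm under the same assumptions. A step with weight decay is an average of a plain gradient step and the public model, so Jensen's inequality bounds the unregularized loss directly. The regularized objective and the general convergence theorem behind the original analysis are not needed. The asymptotic constant improves from $4$ to $4/\sqrt3$, and the bound holds with an explicit correction after any number of steps.

## 1. Introduction

A differentially private learner adds noise to its updates, and the damage done by this noise grows with the distance the learner has to travel. A small public dataset can shorten that distance. AdaMix, proposed by Golatkar et al. [4], first fits a reference model $w_{\rm ref}$ to public data. It then runs noisy gradient descent (NoisyGD) on all the data, with weight decay toward $w_{\rm ref}$. The main theorem of [4] (Theorem 4, stated formally in their appendix) says that after sufficiently many steps the output $\bar w$ satisfies

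$$
\mathbb E[\mathcal R(\bar w)]-\mathcal R(w^*)\le \frac{4\sqrt d\,L^2}{c\sqrt{N_{\rm pub}}\,N\sqrt{2\rho}}+\mathrm{Gen}(\bar w,N)+\mathrm{Gen}(w^*,N), \tag{1}
$$

in the notation of Sec. 3.

The original proof passes through an auxiliary problem. It adds a quadratic to the loss, bounds the gradients of the sum using the radius of the domain, invokes a convergence theorem for strongly convex objectives, and then removes the quadratic.

*Can the bound be read directly from the update?*

It can, if weight decay is viewed as averaging with $w_{\rm ref}$. Our contributions are: **(1)** a direct proof of (1) that invokes no optimization theorem; **(2)** a smaller constant and an explicit number of steps, $T\ge 3\rho N^2/d$; **(3)** a choice of the decay parameter that does not require knowing $w^*$. The value of this parameter printed in [4] is erroneous, and (1) fails for it (Appendix B). Our theorem covers the value that the argument of [4] requires.

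## 2. Related Work

**Learning with public data.** Lowy et al. [7] and Ullah et al. [9] study the minimax limits of private optimization with public samples. Our subject is the guarantee for the specific algorithm of [4], for which we know of no proof other than the original.

**Weight decay as averaging.** The idea closest to our proof is the *stabilization* of Fang et al. [3]. They mix each online mirror descent step with the initial point, and use convexity to make the regret telescope. Our observation is that NoisyGD, as run in AdaMix, already has this form. Regularized subgradient steps are also written as convex combinations by Bach [1], and by Lacoste-Julien et al. [6, Appendix A], who do so to bound the norms of the iterates.

**Analysis.** The step sizes, the averaging weights and the weighted telescoping sum come from [6], whose theorem is applied twice in [4]. For the public phase we start from the classical distance recursion found in Nemirovski et al. [8]. Grimmer [5] treats quadratic regularization on unbounded domains using modified step sizes. None of these results is assumed below.

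## 3. Method

**Notation.** We work in the convex Lipschitz setting of [4]. The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $\Pi$ is the Euclidean projection onto it. Each loss $\ell(\cdot,z)$ is convex on $\mathcal W$, with a subgradient $\nabla\ell(w,z)$ of norm at most $L$, so clipping at $L$ has no effect.

There are $N$ samples, of which $\tilde z_1,\dots,\tilde z_{N_{\rm pub}}$ are public. The sum of all $N$ losses is $\mathcal L$, the empirical risk is $\hat{\mathcal R}=\mathcal L/N$, and the population risk is $\mathcal R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. For a possibly random $w$, set $\mathrm{Gen}(w,N)=|\mathbb E[\mathcal R(w)-\hat{\mathcal R}(w)]|$. Finally, let $A_t=t(t+1)/2$, so that

$$
A_0=0,\qquad A_t=A_{t-1}+t,\qquad \frac{2}{t+1}=\frac{t}{A_t}.
$$

### 3.1. Differential privacy

**NoisyGD.** Given $w_{\rm ref}\in\mathcal W$ and $\lambda>0$, start from $w_1=w_{\rm ref}$ and iterate

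$$
w_{t+1}=\Pi\Big(w_t-\frac{2}{\lambda(t+1)}\big(\nabla\mathcal L(w_t)+\lambda(w_t-w_{\rm ref})+n_t\big)\Big),\qquad t=1,\dots,T, \tag{2}
$$

with independent noise $n_t\sim\mathcal N(0,\sigma^2I_d)$. The output is $\bar w=A_T^{-1}\sum_{t=1}^T t\,w_t$.

As in the convergence analysis of [4], the privacy parameter is $\rho=TL^2/(2\sigma^2)$. This corresponds to $\sqrt{2\rho}$-Gaussian differential privacy [2]. Our proofs use only the formula for $\rho$.

### 3.2. AdaMix

**Distance to the reference model.** The first statement makes no assumption on how the data were generated, and allows $\mathcal W$ to be unbounded.

**Theorem 1 (Empirical loss of NoisyGD).** *For every fixed dataset, all $w_{\rm ref},u\in\mathcal W$, $\lambda>0$ and $T\ge1$,*

$$
\mathbb E[\mathcal L(\bar w)]-\mathcal L(u)\le\frac\lambda2\|w_{\rm ref}-u\|^2+\frac{L^2}{\lambda}\Big(\frac d\rho+\frac{4N^2}{T}\Big).
$$

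**Learning the reference model.** The version of AdaMix analyzed in [4] makes one pass over the public data. It starts from a fixed $v_1\in\mathcal W$ (the origin in [4]) and sets

$$
v_{t+1}=\Pi\Big(v_t-\frac{2}{c(t+1)}\nabla\ell(v_t,\tilde z_t)\Big),\qquad w_{\rm ref}=v_{N_{\rm pub}+1}. \tag{3}
$$

**Theorem 2 (Excess risk with public data).** *Let all samples be i.i.d. from $\mathcal D$, and let $\mathcal R$ be $c$-strongly convex on $\mathcal W$ with minimizer $w^*$. Run (3) and then (2) with*

$$
\lambda=\frac Lr\sqrt{\frac{2d}{\rho}},\qquad\text{where either}\quad r=\|w_{\rm ref}-w^*\|\quad\text{or}\quad r=r_0:=\frac{2L}{c\sqrt{3N_{\rm pub}}}.
$$

*(If $r=0$, output $w_{\rm ref}$.) Then, for every $T\ge1$,*

$$
\mathbb E[\mathcal R(\bar w)]-\mathcal R(w^*)\le\frac4{\sqrt3}\Big(1+\frac{2\rho N^2}{dT}\Big)\frac{\sqrt d\,L^2}{c\sqrt{N_{\rm pub}}\,N\sqrt{2\rho}}+\mathrm{Gen}(\bar w,N).
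$$

*In particular, (1) holds whenever $T\ge3\rho N^2/d$.*

The first choice of $r$ is the oracle tuning of [4], corrected as in Appendix B. The second uses only known quantities. As in [4], strong convexity is required of the population risk alone, and the losses need not be smooth. Both theorems are proved in Appendix A.

## 4. Discussion

**Comparison of the proofs.** The original argument works with $J=\mathcal L+\frac\lambda2\|\cdot-w_{\rm ref}\|^2$ on a domain of radius $B$. It uses:

- the convergence theorem of [6];
- the strong convexity of $J$, and its minimizer;
- the gradient bound $NL+\lambda B$ for $J$;
- a comparison that converts suboptimality for $J$ into suboptimality for $\mathcal L$.

We keep the telescoping sum that lies inside [6]. The last three ingredients are replaced by Jensen's inequality for two points, applied to (4) below. The public phase is a one-line recursion.

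Avoiding $J$ also removes a difficulty. The original remainder contains a multiple of $\lambda B^2/T$. Under oracle tuning, $\lambda$ is random and need not be bounded, so letting $T\to\infty$ after averaging over the data needs justification. Our remainder is proportional to $1/\lambda$, hence to $r$, whose mean the proof already controls.

**Limitations.** Like (1), Theorem 2 concerns the theoretical version of AdaMix, without adaptive clipping or subspace projection. It also leaves $\mathrm{Gen}(\bar w,N)$ to be bounded for the model at hand.

## Appendix A. Proofs

In each proof we translate coordinates so that the comparator is the origin. Then $0\in\mathcal W$, so $\|\Pi x\|\le\|x\|$ for all $x$.

**Proof of Theorem 1.** Take $u=0$ and write $g_t=\nabla\mathcal L(w_t)$, so that $\|g_t\|\le NL$. Let $y_t$ be the result of step (2) without noise or projection. For $t\ge2$ it is the average

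$$
y_t=\frac{A_{t-1}}{A_t}\Big(w_t-\frac{t\,g_t}{\lambda A_{t-1}}\Big)+\frac t{A_t}\,w_{\rm ref}. \tag{4}
$$

Convexity of $\|\cdot\|^2$ and $t^2\le4A_{t-1}$ give

$$
A_t\|y_t\|^2\le A_{t-1}\|w_t\|^2+t\|w_{\rm ref}\|^2-\frac{2t}\lambda\langle g_t,w_t\rangle+\frac{4N^2L^2}{\lambda^2}.
$$

This also holds for $t=1$, where $w_1=w_{\rm ref}$ and $y_1=w_1-g_1/\lambda$. The noise $t\,n_t/(\lambda A_t)$ is centered and independent of $y_t$, and $t^2\le2A_t$, so

$$
A_t\,\mathbb E\|w_{t+1}\|^2\le A_t\,\mathbb E\|y_t\|^2+\frac{2d\sigma^2}{\lambda^2}.
$$

Combine the two inequalities and sum over $t$:

$$
0\le A_T\,\mathbb E\|w_{T+1}\|^2\le A_T\|w_{\rm ref}\|^2-\frac2\lambda\sum_{t=1}^Tt\,\mathbb E\langle g_t,w_t\rangle+\frac{T(4N^2L^2+2d\sigma^2)}{\lambda^2}. \tag{5}
$$

Convexity of $\mathcal L$ gives

$$
\sum_t t\langle g_t,w_t\rangle\ge\sum_t t\big(\mathcal L(w_t)-\mathcal L(0)\big)\ge A_T\big(\mathcal L(\bar w)-\mathcal L(0)\big).
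$$

Multiplying (5) by $\lambda/(2A_T)$, and using $2A_T\ge T^2$ and $2\sigma^2=TL^2/\rho$, proves the claim. $\square$

**Proof of Theorem 2.** Take $w^*=0$. For $v\in\mathcal W$, the vector $\mathbb E_z\nabla\ell(v,z)$ is a subgradient of $\mathcal R$ at $v$. Strong convexity, used at $v$ and then at the minimizer, gives

$$
\langle\mathbb E_z\nabla\ell(v,z),v\rangle\ge\mathcal R(v)-\mathcal R(0)+\tfrac c2\|v\|^2\ge c\|v\|^2.
$$

By (3), $A_t\|v_{t+1}\|\le\|A_tv_t-\frac tc\nabla\ell(v_t,\tilde z_t)\|$. Square this and use that $\tilde z_t$ is independent of $v_t$:

$$
A_t^2\,\mathbb E\|v_{t+1}\|^2\le(A_t^2-2tA_t)\,\mathbb E\|v_t\|^2+\frac{t^2L^2}{c^2}\le A_{t-1}^2\,\mathbb E\|v_t\|^2+\frac{t^2L^2}{c^2}.
$$

Sum up to $m=N_{\rm pub}$. Since $\sum_{t\le m}t^2=(2m+1)A_m/3\le4A_m^2/(3m)$, we obtain $\mathbb E\|w_{\rm ref}\|^2\le r_0^2$, and hence $\mathbb E\|w_{\rm ref}\|\le r_0$.

For either choice of $r$, both $r$ and $\|w_{\rm ref}\|^2/r$ therefore have mean at most $r_0$ (with $0/0=0$). Theorem 1, applied conditionally on the data, yields

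$$
\mathbb E[\mathcal L(\bar w)-\mathcal L(0)]\le L\sqrt{\frac d{2\rho}}\;\mathbb E\Big[\frac{\|w_{\rm ref}\|^2}r+r\Big(1+\frac{4\rho N^2}{dT}\Big)\Big]\le2r_0L\sqrt{\frac d{2\rho}}\Big(1+\frac{2\rho N^2}{dT}\Big).
$$

Divide by $N$. The stated bound follows from $\mathbb E\hat{\mathcal R}(w^*)=\mathcal R(w^*)$ and $\mathbb E\mathcal R(\bar w)\le\mathbb E\hat{\mathcal R}(\bar w)+\mathrm{Gen}(\bar w,N)$. If $T\ge3\rho N^2/d$, the last parenthesis is at most $5/3<\sqrt3$, which gives (1). $\square$

## Appendix B. The printed decay parameter

This appendix is not used in the proofs above. Write $D=\|w_{\rm ref}-w^*\|$. Apart from a term that vanishes as $T\to\infty$, the argument of [4] bounds the excess total loss by

$$
\frac{\lambda D^2}{2}+\frac{dL^2}{\lambda\rho},
$$

as does Theorem 1. This expression is minimized at $\lambda=(L/D)\sqrt{2d/\rho}$, our oracle choice, where it equals $2\sqrt d\,LD/\sqrt{2\rho}$.

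The intermediate Theorem 3 of [4] instead prints $\lambda=\sqrt{\rho/(2DdL^2)}$ and omits the leading factor $2$. We do not claim that smaller intermediate constant, and (1) does not need it. The following example shows that both their Theorem 3 and (1) fail with the printed $\lambda$.

Let $\mathcal W=[0,1]$, $\ell(w,z)=(w-\frac12)^2$, $L=c=1$, $N_{\rm pub}=1$, $N=2$ and $v_1=0$. Then $w^*=\frac12$, $w_{\rm ref}=1$, both generalization gaps vanish, and the printed value is $\lambda=\sqrt\rho$.

Take the comparator $u=1$, for which $g_t(w_t-1)\ge\mathcal L(w_t)-\mathcal L(1)\ge-\frac12$. Stopping the summation that gave (5) at step $t-1$ yields

$$
\mathbb E(w_t-1)^2\le\frac1\lambda+\frac{2(16+T/\rho)}{\lambda^2t}
$$

for $t\ge2$, and this is trivial for $t=1$. Averaging with weights $t/A_T$ gives

$$
\mathbb E(\bar w-1)^2\le\rho^{-1/2}+32\rho^{-1}+4\rho^{-2}.
$$

As $\rho\to\infty$, the excess risk therefore tends to $\frac14$, uniformly in $T$. The right side of (1) tends to $0$, as does the large-$T$ bound of their Theorem 3.
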